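# The resolution limit of the false discovery curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** The false discovery proportion of a list, viewed as a function of the null value, is the distribution function of the discovered effects. We determine how accurately this curve can be learned from $m$ Gaussian z-statistics with arbitrary means. We give a finite-sample confidence band that covers the curves of all threshold lists simultaneously, provided the largest eigenvalue of the correlation matrix is at most a known constant. For a Benjamini–Hochberg list of length $R\to\infty$ and any fixed horizontal tolerance, we find the exact asymptotic worst-case slack that a valid bound must have, and we show that the band attains it. This slack equals the uncertainty left about a distribution whose characteristic function is known only up to the frequency $2\log R/\sqrt{2\log m}$. The curve can therefore be learned uniformly over the means if and only if $\log R/\sqrt{\log m}\to\infty$. For every growth rate of $R$, the best worst-case horizontal resolution is of order $\sqrt{\log m}/\log R$. When $\log R=o(\log m)$, the difficulty is concentrated at effects between one half of the rejection threshold and the threshold itself, where it follows an explicit sine law.

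*Keywords:* selective inference, false discovery rate, compound decision, empirical Bayes, deconvolution

## 1 Introduction

A list of discoveries raises two questions.

- **The error problem:** What fraction of the list has no effect in the claimed direction?
- **The magnitude problem:** For each $c$, what fraction of the list has an effect of at most $c$?

The Benjamini–Hochberg (BH) procedure addresses the first by controlling the false discovery rate (FDR). Gao, Hu and Zhao (2024) formalized the second as the *FDR curve*. They showed that BH, run at one null value, also obeys a deterministic bound at other null values. In their discussion they point out that this bound is conservative, ask for a data-driven correction, and suggest a link with empirical Bayes.

A data-driven correction is in fact necessary. Suppose $m$ independent z-statistics all have mean $c>0$, and we test for positive means. The probability that BH makes a discovery tends to one as $m\to\infty$, and every discovery has effect at most $c$. So any deterministic bound on the FDR at $c$ tends to one.

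This article finds how much a data-driven bound can achieve.

### 1.1 A sharp law for the BH procedure

Let $X\sim\mathcal N(\theta,\Sigma)$, where $\theta\in\mathbb R^m$ is fixed and $m\ge2$. Throughout, $\Sigma$ is an unknown correlation matrix whose largest eigenvalue is at most a known constant $\Lambda\ge1$. We consider the hypotheses $H_{i,c}:\theta_i\le c$, which reverses the sign convention of Gao et al. Write $\phi$ and $\bar\Phi$ for the standard normal density and survival function, and put

$$L=\sqrt{2\log m}.$$

The *threshold list* $\{i:X_i\ge x\}$ has size $N(x)$ and false discovery proportion (FDP) curve

$$\mathrm{FDP}(x,c)=\frac{\#\{i:X_i\ge x,\ \theta_i\le c\}}{1\vee N(x)}.$$

Fix $q\in(0,1)$. The BH procedure uses the threshold $\hat x=\inf\{y:m\bar\Phi(y)\le qN(y)\}$ and makes $R=N(\hat x)$ discoveries, so $m\bar\Phi(\hat x)=qR$. We omit the argument $x$ when it equals $\hat x$.

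Fix also $\alpha\in(0,1/2)$. A statistic $U$ is a *valid bound at $c$* if $\mathbb P_\theta(\mathrm{FDP}(c)\le U)\ge1-\alpha$ for all $\theta$ when $\Sigma=I$. Effects equal to $c$ cannot be told from effects just above $c$. We therefore allow a horizontal tolerance $\delta>0$ and call $U-\mathrm{FDP}(c+\delta)$ the *slack* of $U$.

Limits are taken as $m\to\infty$. The integer $r\le m$, the vector $\theta$ and, unless declared fixed, $c$ and $\delta$ may depend on $m$.

**Definition 1.** Slack $d$ is *unavoidable at $(c,\delta,r)$* if, for every sequence of valid bounds $U$ at $c$, there are mean vectors $\theta$ such that, with $\Sigma=I$,

$$\liminf\ \mathbb P_\theta\big(r/2\le R\le 2r,\ \ U>\mathrm{FDP}(c+\delta)+d\big)\ge1-\alpha .$$

The answer involves one universal function. For $\tau\ge0$, let

$$D(\tau)=\sup\Big\{\int_\tau^\infty f_1-\int_0^\infty f_0\Big\},\tag{1}$$

where the supremum is over probability densities $f_0,f_1$ whose characteristic functions agree on $[-1,1]$. Lemma 1 shows that $D$ is continuous, positive and nonincreasing, with $D(0)=1$ and $\log D(\tau)\sim-\tau/2$. Set $D(\infty)=0$.

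**Theorem 1.** *Fix $\delta>0$. Suppose $r\to\infty$ and*

$$\frac{2\log r}{\sqrt{2\log m}}\to\Omega\in[0,\infty].$$

*(a) The band $(\underline F,\overline F)$ of Section 2.1 covers the whole FDP curve with probability at least $1-\alpha$, for every $m$, $\theta$ and $\Sigma$. Uniformly over data sets with $R\ge r/2$,*

$$\sup_c\,\{\overline F(c)-\underline F(c+\delta)\}\le D(\delta\Omega)+o(1).$$

*(b) If $\Omega<\infty$, every slack $d<D(\delta\Omega)$ is unavoidable at $(3L/4,\delta,r)$.*

When the band covers, (a) bounds the slack of $\overline F(c)$ by $D(\delta\Omega)+o(1)$ at every $c$. The two parts therefore match, including the constant.

The theorem describes a phase transition at $\log R\asymp\sqrt{\log m}$. Above it, the band determines the distribution of the discovered effects up to vanishing horizontal and vertical errors, whatever $\theta$ is. Below it, the unavoidable slack is as close to one as we like. For example, a list of $(\log m)^{100}$ discoveries can consist almost entirely of effects above $c+100$, while no valid bound can rule out that almost all of them are below $c$.

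### 1.2 Related work, contributions, and organization

The FDR curve is due to Gao, Hu and Zhao (2024), who study it further for location families in Gao, Hu and Zhao (2026). Null proportion estimators (Storey, 2002) and simultaneous FDP envelopes (Genovese and Wasserman, 2004; Katsevich and Ramdas, 2020) concern a fixed family of null hypotheses. Selective confidence intervals (Benjamini and Yekutieli, 2005; Zrnic and Fithian, 2024) concern individual effects.

The closest methods come from empirical Bayes. Our band is an instance of the F-localization principle of Ignatiadis and Wager (2022): optimize the target over all mixing distributions that fit the data. Brennan, Korlakai Vinayak and Jamieson (2020) use the same principle to count effects above a given size among all $m$ tasks. Petrou-Zeniou (2026) constructs confidence sets for oracle compound decisions. We claim no novelty for the principle. What is new here is its exact analysis on a selected list, and the matching lower bound.

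Gaussian deconvolution from $n$ unselected observations has resolution $1/\sqrt{\log n}$ (Carroll and Hall, 1988; Fan, 1991). One might expect $1/\sqrt{\log R}$ for a list of length $R$. Our results show that selection costs a further factor $\sqrt{\log m/\log R}$.

The proofs borrow three ideas. The first is the exponential shift identity behind Tweedie's formula (Efron, 2011). The second is the duality between approximation and indistinguishable priors (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). The third is the Mellin diagonalization used to study Laplace inversion (McWhirter and Pike, 1978).

We make the following contributions.

1. We give a band that is valid for all threshold lists and null values at once (Theorem 2), and show that it is asymptotically minimax for BH at every fixed tolerance (Theorem 1).
2. We show that the optimal resolution is of order $\sqrt{\log m}/\log R$ whenever $R\to\infty$ (Theorem 3).
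3. For $\log R=o(\log m)$, we find the optimal slack at each location on the curve (Theorem 4).
4. We obtain a procedure that controls a target FDR curve and competes with the best threshold list in hindsight, up to a shift whose order cannot be improved.

Section 2 constructs and analyzes the band. Section 3 gives the lower bounds and the resolution laws. Section 4 treats FDR curve control, and Section 5 lists open questions. Proofs are in the Supplementary Materials.

## 2 An adaptive band for the FDP curve

### 2.1 Method and coverage

For a measure $G$ on $\mathbb R$ of total mass $m$, define

$$V_G(x,c)=\int_{\theta\le c}\bar\Phi(x-\theta)\,G(d\theta),\qquad \mu_G(x)=V_G(x,\infty).$$

If $G$ is the counting measure of the means, these are the expected numbers of false discoveries and of all discoveries. Put

$$\ell(t)=\Lambda\log\frac{2(t+2)^3}{\alpha},\qquad b(t)=3+\ell(t)+\sqrt{2(t+1)\ell(t)}.$$

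Let $\mathcal G$ be the set of measures of mass $m$ such that

$$|N(y)-\mu_G(y)|\le b(\mu_G(y))\quad\text{for all }y.\tag{2}$$

The band is

$$\overline F(x,c)=\sup_{G\in\mathcal G}\frac{V_G(x,c)+b(\mu_G(x))}{N(x)},\qquad
\underline F(x,c)=\inf_{G\in\mathcal G}\frac{V_G(x,c)-b(\mu_G(x))}{N(x)}.$$

Both are set to zero if $N(x)=0$ or $\mathcal G$ is empty.

The band depends on neither $\delta$ nor $r$, and it has no smoothing parameter. Since $b$ is concave and $N$ is a step function, (2) amounts to finitely many linear inequalities in $G$. Each endpoint is thus the value of a convex program.

**Theorem 2.** *For every $m$, $\theta$ and $\Sigma$, there is an event of probability at least $1-\alpha$ on which $\mathcal G$ is nonempty and*

$$\underline F(x,c)\le\mathrm{FDP}(x,c)\le\overline F(x,c)\quad\text{for all }x\text{ and }c.$$

In particular, both the threshold and the null value may be chosen after seeing the band.

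### 2.2 The function $D$

Let $\mathcal B_\nu$ be the bounded real functions with Fourier spectrum in $[-\nu,\nu]$. They extend to entire functions. We use two classical inequalities for $Q\in\mathcal B_\nu$ (Boas, 1954, Chapters 6 and 11):

$$|Q(z)|\le\|Q\|_\infty e^{\nu|\operatorname{Im}z|},\qquad \|Q'\|_\infty\le\nu\|Q\|_\infty.\tag{3}$$

**Lemma 1.** *$D(\tau)$ is the infimum of the numbers $d\ge0$ for which some $Q\in\mathcal B_1$ satisfies*

$$1\{v\ge\tau\}\le Q(v)\le1\{v>0\}+d\quad\text{for all }v\in\mathbb R.\tag{4}$$

*The function $D$ is positive, nonincreasing and 1-Lipschitz. Moreover $D(0)=1$, and $\log D(\tau)\sim-\tau/2$ as $\tau\to\infty$.*

Problem (4) is a variant of the approximation problem for the sign function solved by Eremenko and Yuditskii (2007). We prove the few properties we need directly.

### 2.3 From counts to effect sizes

Let $Z\sim\mathcal N(0,1)$ and define

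$$T_G(y,h)=\int\mathbb E\big[1\{\theta+Z\ge y\}\,h(Z/L)\big]\,G(d\theta).$$

This is the expected total of $h$ over the rescaled errors of the selected tasks. Completing the square gives

$$T_G\big(y,\,u\mapsto e^{su}\big)=e^{s^2/(2L^2)}\,\mu_G(y-s/L).\tag{5}$$

So the counts near the threshold reveal the Laplace transform of the selected errors.

Here is the reason for the constant in Theorem 1. If the list has length $k$, the count at $x-s/L$ is at most about $k\max(1,e^s)$, and its noise is at most about $\sqrt k\max(1,e^{s/2})$. By Plancherel's identity, $T_G(x,h)/k$ is then estimable when $h$ is much smaller than $\sqrt k$ on the lines $\operatorname{Re}u=0$ and $\operatorname{Re}u=1/2$. The map $u\mapsto\log\tan(\pi u)$ sends the strip between these lines onto $|\operatorname{Im}z|<\pi/2$. In this coordinate, frequencies up to $(\log k)/\pi$ are estimable. The derivative of the map is $2\pi/\sin(2\pi u)\ge2\pi$, which gives the frequency $2\log k/L$ on the original scale.

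The proof needs a version of this map that is defined on the whole real line. For $K>1$, let $w(s)=(1-s/K)_+-(1-Ks)_+$ and

$$\psi(u)=\int_{-K}^{K}\frac{w(|s|)}{s(1+e^{s/2})}\,e^{su}\,ds.\tag{6}$$

**Lemma 2.** *We have $|\operatorname{Im}\psi|\le\pi/2$ on the lines $\operatorname{Re}u\in\{0,1/2\}$. On the real line, $\psi'(u)$ is positive and is an increasing function of $|u-1/4|$. As $K\to\infty$, $\psi'(u)\to2\pi/\sin(2\pi u)$ for $0<u<1/2$, and $\psi'(u)\to\infty$ for all other real $u$.*

The next result is deterministic. All our upper bounds follow from it.

**Proposition 1.** *Fix $K>1$. There is a constant $C=C(K,\alpha,\Lambda)$ such that the following holds for every data set. Let $k=N(x)\ge1$, $c\in\mathbb R$, $0<\delta\le L$, $0<\eta\le1$ and $1\le\nu\le L^2/C$. Put $u=(x-c)/L$, and let $\lambda$ be the minimum of $\psi'$ on $[u-\delta/L,\ u_++\eta]$. Then*

$$\overline F(x,c)-\underline F(x,c+\delta)\le D(\nu\lambda\delta/L)+C\nu\mathcal E+Cm^{-\eta^2},$$

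*where*

$$\mathcal E=\nu^3\,\frac{\log(ek)}{\sqrt k}\exp\Big(\frac{\pi\nu}2+\frac{C\nu^2}{L^2}\Big)+e^{-\nu}.$$

## 3 Optimality of the band

### 3.1 Indistinguishable lists

For the lower bounds we take $\Sigma=I$ and draw the means independently from a prior.

**Definition 2.** Two sequences of priors $\pi_0,\pi_1$ form a *hard pair with gap $d$ at $(c,\delta,r)$* if:

1. the total variation distance between the two laws of $X$ tends to zero;
2. $R/r\to1$ in probability under both priors;
3. for constants $a_0,a_1\in[0,1]$ with $a_1>a_0+d$, we have $\mathrm{FDP}(c)\ge a_1-o_P(1)$ under $\pi_1$ and $\mathrm{FDP}(c+\delta)\le a_0+o_P(1)$ under $\pi_0$.

A hard pair makes slack $d$ unavoidable. Indeed, a valid bound is at least $a_1-o(1)$ with probability at least $1-\alpha-o(1)$ under $\pi_1$, and hence under $\pi_0$. The event in Definition 1 then has probability at least $1-\alpha-o(1)$ under $\pi_0$, and so under some fixed $\theta$.

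**Proposition 2.** *Let $r\to\infty$ and $0\le\tau<\infty$.*

*(a) Suppose $r=o(m)$ and put $x=\bar\Phi^{-1}(qr/m)$. If $c/x\to\rho\in(1/2,1)$ and $\limsup 2\delta\log r/x\le\tau$, there is a hard pair with any gap $d<D(\tau/|\sin2\pi\rho|)$.*

*(b) If $\limsup4\delta\sqrt{\log r}\le\tau$ and $d<D(\tau)$, there is a hard pair with gap $d$ for a suitable sequence $c$.*

Part (b) is the usual deconvolution obstruction. Part (a) is specific to selection. The tasks that narrowly miss the list would reveal the effect sizes of the discoveries, but they are hidden among a much larger number of null tasks.

### 3.2 The resolution for all list lengths

**Theorem 3.** *(a) There are $c_0,C_0>0$, depending only on $\alpha$ and $\Lambda$, such that for every data set, every $x$ with $k=N(x)\ge1$, and every $0<\delta\le L$,*

$$\sup_c\,\{\overline F(x,c)-\underline F(x,c+\delta)\}\le W(k,\delta):=D\Big(\frac{c_0\,\delta\log k}{L}\Big)+C_0k^{-c_0}.$$

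*(b) Suppose $r\to\infty$ and $\limsup2\delta\log r/L\le\tau<\infty$. For each $d<D(4\tau)$ there is a sequence $c$ with a hard pair of gap $d$. In particular, slack $d$ is unavoidable at $(c,\delta,r)$.*

Thus the worst-case slack vanishes if $\delta\gg\sqrt{\log m}/\log r$, and it tends to one if $\delta\ll\sqrt{\log m}/\log r$. For short lists this scale is close to the width of a Bonferroni interval. For $r=m^\beta$ it is the deconvolution rate $1/\sqrt{\log m}$.

### 3.3 The resolution along the curve

When $\log R=o(\log m)$, the BH threshold is $(1+o(1))L$. The next result measures the location $c$ as a fraction of this threshold.

**Theorem 4.** *Suppose $r\to\infty$, $\log r=o(\log m)$, $2\delta\log r/L\to\tau\in[0,\infty)$ and $c/L\to\rho\in\mathbb R$.*

*(a) If $1/2<\rho<1$, then uniformly over data sets with $r/2\le R\le2r$,*

$$\overline F(c)-\underline F(c+\delta)\le D\Big(\frac{\tau}{|\sin2\pi\rho|}\Big)+o(1),$$

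*and every slack below $D(\tau/|\sin2\pi\rho|)$ is unavoidable at $(c,\delta,r)$.*

*(b) If $\rho\notin(1/2,1)$ and $\tau>0$, then $\overline F(c)-\underline F(c+\delta)\le o(1)$ uniformly over the same data sets.*

The effects that are hardest to measure lie at three quarters of the rejection threshold. Effects below half the threshold can be resolved at a finer order, and so can effects above the threshold.

## 4 Application: FDR curve control

Let $q(c)$, $c\in\mathcal I$, be a target curve with $q(c)\ge\alpha$. Report the longest threshold list, among thresholds $x\in\{X_1,\dots,X_m\}$, for which

$$\overline F(x,c)\le q(c)-\alpha\quad\text{for all }c\in\mathcal I.$$

Report nothing if there is no such list or if $\mathcal G$ is empty. Write $\mathrm{FDR}(c)$ for the expected FDP of the reported list at $c$.

**Corollary 1.** *This procedure has $\mathrm{FDR}(c)\le q(c)$ for all $c\in\mathcal I$. With probability at least $1-\alpha$, it contains every nonempty threshold list for which, for some $0<\delta\le L$,*

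$$\mathrm{FDP}(x,c+\delta)+W(N(x),\delta)\le q(c)-\alpha\quad\text{for all }c\in\mathcal I.$$

*Proof.* On the event of Theorem 2, the reported list has FDP at most $q(c)-\alpha$. Off that event its FDP is at most one. On that event, Theorem 3(a) also gives $\overline F(x,c)\le\mathrm{FDP}(x,c+\delta)+W(N(x),\delta)$. ∎

The procedure thus competes with an oracle that knows $\theta$, up to a vertical margin and a shift of order $\sqrt{\log m}/\log R$. A shift of this order is needed for every procedure, including randomized ones and those that do not use a threshold.

**Corollary 2.** *Suppose $r\to\infty$ and $\delta\log r/L\to0$, and fix $\varepsilon,q_0\in(0,1)$. Take $\Sigma=I$. There is a sequence $c$ with the following property. For any procedures with $\mathrm{FDR}(c)\le q_0$ for all $\theta$, there are mean vectors under which*

- *with probability tending to one, at least $(1-\varepsilon)r$ of the $r$ largest statistics have means above $c+\delta$, and*
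- *the procedure makes $r$ or more discoveries with probability at most $q_0/(1-\varepsilon)+o(1)$.*

Rejecting everything with probability $q_0$, without looking at the data, does essentially as well.

## 5 Discussion

We have determined how much the data can say about the effect sizes in a BH list. For a fixed tolerance, the answer depends asymptotically on $m$ and $R$ only through $2\log R/\sqrt{2\log m}$. Correlation with bounded largest eigenvalue does not change it.

Several questions remain. When $R=m^\beta$ and the tolerance shrinks like $1/\sqrt{\log m}$, Theorem 3 gives the order of the resolution but not the constant. The function $b$ was chosen for a short proof, and we have not studied the band numerically; a tighter calibration would matter for lists of moderate length. Finally, the arguments use Gaussian errors with known variances and lists defined by a common threshold. It would be useful to know the corresponding law for t-statistics and for selection with covariates.

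---

# Supplementary Materials

## A Technical proofs

### A.1 Section 2

**Proof of Theorem 2.** We use Theorem 1 of Chen, Dafnis and Paouris (2015) in the following form. If $X$ is Gaussian with correlation matrix $\Sigma\preceq\Lambda I$ and $g_i\ge0$, then

$$\mathbb E\prod_i g_i(X_i)\le\prod_i\{\mathbb E\,g_i(X_i)^\Lambda\}^{1/\Lambda}.$$

Hence a Chernoff bound for a sum of functions of independent $X_i$ stays true here after its exponent is divided by $\Lambda$.

Relabel so that $\theta_1\le\dots\le\theta_m$, and let $G$ be the counting measure of the means. Put $\hat V_j(y)=\sum_{i\le j}1\{X_i\ge y\}$ and $V_j(y)=\mathbb E\hat V_j(y)$. For $0\le k\le m$, define $y_k\in[-\infty,\infty]$ by $\mu_G(y_k)=k$. At $y_0$ and $y_m$ we have $\hat V_j=V_j$.

For $k\ge1$ let $\ell_k=\ell(k-1)$ and $t_k=\ell_k+\sqrt{2k\ell_k}$. The variances of the indicators at $y_k$ sum to at most $k$. Bernstein's bound therefore gives, for each $j$,

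$$\mathbb P\big(|\hat V_j(y_k)-V_j(y_k)|>t_k\big)\le2e^{-\ell_k/\Lambda}=\alpha/(k+1)^3 .$$

For $l=1,\dots,k$, apply this at the first $j$ with $V_j(y_k)\ge l$. Over all $k$ and $l$, the failure probabilities sum to less than $\alpha$.

Suppose no failure occurs. Between consecutive chosen indices, starting from $j=0$, the mean $V_j(y_k)$ increases by at most 2. By monotonicity in $j$, $|\hat V_j(y_k)-V_j(y_k)|\le t_k+2$ for all $j$. If $k-1<\mu_G(y)\le k$, monotonicity in $y$ gives

$$|\hat V_j(y)-V_j(y)|\le t_k+3=b(k-1)\le b(\mu_G(y)).$$

Taking $j=m$ shows that $G\in\mathcal G$. Taking $j=\#\{i:\theta_i\le c\}$ gives coverage. ∎

**Proof of Lemma 1.** Let $D^*(\tau)$ be the infimum in the lemma. We first prove the listed properties for $D^*$.

Clearly $D^*$ is nonincreasing. The choice $Q\equiv1$ gives $D^*\le1$, and evaluating (4) at $v=0$ gives $D^*(0)=1$. If (4) holds with $d\le1$, then $|Q-1|\le1$, so $|Q'|\le1$ by (3). Thus, for $0\le h\le\tau$, the function $Q+h$ satisfies (4) with $(\tau-h,d+h)$. This proves the Lipschitz property.

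*Lower bound.* Let $\tau>0$ and let $Q$ satisfy (4). The function $Q(v+1)-Q(v)$ is bounded in absolute value by $d$ outside $(-1,\tau)$. Translate it to a function $f$ with $|f|\le d$ outside $(-a,a)$, where $a=(\tau+1)/2$.

On the plane slit along $(-\infty,-a]\cup[a,\infty)$, the function $f(z)\exp(-\sqrt{a^2-z^2})$ is analytic. It is bounded, by (3) and the inequality $\operatorname{Re}\sqrt{a^2-z^2}\ge|\operatorname{Im}z|$. Its boundary values have modulus at most $d$. The Phragmén–Lindelöf principle gives $|f|\le de^a$ on $\mathbb R$. Therefore

$$1-d\le Q(\lceil\tau\rceil)-Q(0)\le(\tau+1)\,d\,e^a,$$

and $D^*(\tau)\ge\{1+(\tau+1)e^{(\tau+1)/2}\}^{-1}$.

*Upper bound.* Now let $a=\tau/2\ge2$ and

$$\kappa(v)=\frac{1-\cos\sqrt{v^2-a^2}}{2(v^2-a^2)}.$$

This is entire of exponential type one, and it is even and nonnegative on $\mathbb R$. For $v>a$ it is at most $\min\{1/4,(v-a)^{-2}\}$, so $\int_a^\infty\kappa\le1$. Integrating over $[-1,1]$ gives $I:=\int\kappa\ge2a^{-2}\sinh^2((a-1)/2)$. The function $Q(v)=(1+\int_{-\infty}^{v-a}\kappa)/I$ satisfies (4) with $d=2/I$. Together, the two bounds give $\log D^*(\tau)\sim-\tau/2$.

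*Duality.* Let $f_0,f_1$ be as in (1) and let $Q$ satisfy (4). The function $Q((1-\varepsilon)v)\{\sin(\varepsilon v/2)/(\varepsilon v/2)\}^2$ is integrable with spectrum in $[-1,1]$. It therefore has the same integral against $f_0$ and $f_1$. Letting $\varepsilon\to0$ gives $\int Qf_0=\int Qf_1$, and hence $D\le D^*$.

Conversely, let $0\le d<D^*(\tau)$. The functions in $L^\infty$ that satisfy (4) almost everywhere form a weak-* compact convex set. It is disjoint from the weak-* closed subspace $\mathcal B_1$. By the separation theorem, some $h\in L^1$ annihilates $\mathcal B_1$ and satisfies

$$\int_\tau^\infty h_+-\int_0^\infty h_--d\int h_->0.$$

The Fourier transform of $h$ vanishes on $[-1,1]$, so $\int h_+=\int h_-$. Normalizing $h_+$ and $h_-$ to densities $f_1$ and $f_0$ shows that $D(\tau)>d$. ∎

**Proof of Lemma 2.** Symmetrizing (6) gives

$$\psi(u)=\int_0^Kw(s)\frac{\sinh(s(u-1/4))}{s\cosh(s/4)}\,ds,\qquad
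\psi'(u)=\int_0^Kw(s)\frac{\cosh(s(u-1/4))}{\cosh(s/4)}\,ds.$$

We have $0\le w\le1$, and $w(s)\uparrow1$ as $K\to\infty$ for each $s>0$. With $w=1$ and $K=\infty$, the second integral equals $2\pi/\sin(2\pi u)$ for $0<u<1/2$ and diverges otherwise. This proves the claims about $\psi'$.

For $u\in\{0,1/2\}$ and real $\omega$,

$$\operatorname{Im}\psi(u+i\omega)=\int_0^Kw(s)\frac{\sin\omega s}s\,ds=J(K\omega)-J(\omega/K),$$

where $J(a)=\int_0^1(1-s)\sin(as)\,ds/s$. The function $J$ is odd, $J'(a)=(1-\cos a)/a^2\ge0$, and $J(\infty)=\pi/2$. So the difference has modulus at most $\pi/2$. ∎

In the next two proofs, $C$ denotes constants that depend only on $K$, $\alpha$ and $\Lambda$.

**Lemma A.1.** *Let $x,k,\nu,\mathcal E$ be as in Proposition 1. For $G,G'\in\mathcal G$, $y\ge x$ and $Q\in\mathcal B_\nu$,*

$$|T_G(y,Q\circ\psi)-T_{G'}(y,Q\circ\psi)|\le Ck\,\mathcal E\,\|Q\|_\infty .$$

*Proof.* Assume $\|Q\|_\infty=1$.

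*Step 1: the counts.* Since $b(t)\le t/2+C$, constraint (2) gives $\mu_G(y)\le\mu_G(x)\le Ck$. For $t\ge0$, (5) reads

$$\mu_G(y-t)=\int\mathbb E\big[1\{\theta+Z\ge y\}\,e^{tZ-t^2/2}\big]\,G(d\theta).$$

Split the expectation at $Z=L+t$. Since $m\bar\Phi(L)\le1$, we get $\mu_G(y-t)\le e^{tL+t^2/2}\mu_G(y)+1$. Thus $\mu_G(y-s/L)\le Cke^{s_++s^2/L^2}$ for all real $s$, and likewise for $G'$. Now use (2) and the bound $b(t)\le C\sqrt t\log(et)$ for $t\ge1$:

$$|\mu_G(y-s/L)-\mu_{G'}(y-s/L)|\le C\sqrt k\,\log(ek)\,(1+|s|)\,e^{s_+/2+s^2/L^2}.\tag{A.1}$$

*Step 2: polynomial approximation.* Write (6) as $\psi(u)=\int g(s)e^{su}ds$. The function $g$ is supported in $[-K,K]$, and it is bounded because $w(s)\le Ks$. With $M=e^{2K}\|g\|_1$, we have $|\psi|\le M$ on the strip $|\operatorname{Re}u|\le2$.

Let $Q_n$ be the Taylor polynomial of $Q$ at zero of degree $n=\lceil(eM+1)\nu\rceil$. By (3), the $j$th Taylor coefficient is at most $\nu^j/j!$ in modulus. Also

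$$\sum_{j\ge n}(\nu M)^j/j!\le e^{-n}e^{e\nu M}\le e^{-\nu}.$$

Hence $|Q-Q_n|\le e^{-\nu}$ and $|Q'-Q_n'|\le\nu e^{-\nu}$ on the disc $|z|\le M$.

Put $p=Q_n\circ\psi$. For real $|u|>2$,

$$|p(u)|\le e^{\nu\|g\|_1+nK|u|}\le e^{C_1\nu|u|},$$

where $C_1$ depends only on $K$. Take the constant in Proposition 1 so large that $\nu\le L^2$ and $C_1\nu\le L^2/4$. Then $C_1\nu|Z|/L\le Z^2/8$ whenever $|Z|>2L$, and so

$$|T_G(y,Q\circ\psi-p)|\le e^{-\nu}\mu_G(y)+2m\,\mathbb E\big[e^{Z^2/8};|Z|>2L\big]\le Cke^{-\nu}+Ce^{-L^2}\le Cke^{-\nu}.\tag{A.2}$$

The same bound holds for $G'$.

*Step 3: the polynomial is determined by the counts.* Powers of $\psi$ are Laplace transforms of convolution powers of $g$. Therefore

$$p(u)=Q(0)+\int\kappa(s)e^{su}ds$$

for a bounded function $\kappa$ supported in $|s|\le nK\le C\nu$.

Let $\operatorname{Re}u\in\{0,1/2\}$. By Lemma 2, the segment from $0$ to $\psi(u)$ lies in $\{|z|\le M,\ |\operatorname{Im}z|\le\pi/2\}$. On that set, (3) and Step 2 give $|Q_n'|\le2\nu e^{\pi\nu/2}$. Thus

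$$|p(u)-Q(0)|\le2\nu e^{\pi\nu/2}|\psi(u)|.$$

Plancherel's identity on the two lines gives $\|\kappa\|_2+\|\kappa e^{s/2}\|_2\le C\nu e^{\pi\nu/2}$. By Cauchy–Schwarz, $\int|\kappa(s)|e^{s_+/2}ds\le C\nu^{3/2}e^{\pi\nu/2}$. Combining this with (5) and (A.1),

$$|T_G(y,p)-T_{G'}(y,p)|\le C\nu^{5/2}\sqrt k\,\log(ek)\,e^{\pi\nu/2+C\nu^2/L^2}.$$

Together with (A.2), this proves the lemma. ∎

**Proof of Proposition 1.** If $\mathcal G$ is empty there is nothing to prove. Let $G,G'\in\mathcal G$ and $\tau'=\nu\lambda\delta/L$. Take any $d\in(D(\tau'),2]$. The quantities $1$, $b(\mu_G(x))$ and $b(\mu_{G'}(x))$ are all at most $Ck\mathcal E$. It therefore suffices to prove

$$V_G(x,c)\le V_{G'}(x,c+\delta)+dk+Ck\nu\mathcal E+Ckm^{-\eta^2}.\tag{A.3}$$

If $x>c+L$, then $V_G(x,c)\le m\bar\Phi(L)\le1$ and we are done. Otherwise put

$$y_1=x\vee(c-L),\qquad y_2=(x\vee c)+\eta L.$$

Write $Y=\theta+Z$, and let $P_G$ be the product of $G$ and the law of $Z$. Then $V_G(x,c)=P_G(Y\ge x,\theta\le c)$. We split this according to the value of $Y$.

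*The range $Y\ge y_2$.* For $z,t\ge0$ we have $\bar\Phi(z+t)\le e^{-t^2/2}\bar\Phi(z)$. Hence

$$P_G(Y\ge y_2,\theta\le c)\le m^{-\eta^2}\mu_G(x)\le Ckm^{-\eta^2}.$$

*The range $x\le Y<y_1$.* In this range, $\theta>c$ forces $Z<-L$, an event of mass at most one. Applying (A.1) with $s=0$ at $x$ and $y_1$ gives

$$P_G(x\le Y<y_1)\le P_{G'}(x\le Y<y_1,\ \theta\le c)+Ck\mathcal E.$$

*The range $y_1\le Y<y_2$.* By Lemma 1, some $Q\in\mathcal B_1$ satisfies (4) with $(\tau',d)$. Define

$$v(y)=\psi\Big(\frac{y-c-\delta}L\Big),\qquad H(y,z)=Q\big(\nu\{\psi(z/L)-v(y)\}\big).$$

If $\theta\le c$, then $Z\ge Y-c$, so $\psi(Z/L)-v(Y)\ge\lambda\delta/L$ by the definition of $\lambda$. If $\theta>c+\delta$, then $\psi(Z/L)<v(Y)$. Thus, in this range,

$$1\{\theta\le c\}\le H(Y,Z)\le1\{\theta\le c+\delta\}+d.\tag{A.4}$$

Next we use the identity

$$1\{y_1\le Y<y_2\}H(Y,Z)=1\{Y\ge y_1\}H(y_1,Z)-1\{Y\ge y_2\}H(y_2,Z)+\int_{y_1}^{y_2}1\{Y\ge y\}\,\partial_yH(y,Z)\,dy.$$

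As functions of $\psi(Z/L)$, both $H(y,Z)$ and $\partial_yH(y,Z)$ belong to $\mathcal B_\nu$. Their norms are at most $3$ and $3\nu v'(y)$. Moreover $\int_{y_1}^{y_2}v'\le\psi(2)-\psi(-2)$. By Lemma A.1, the integrals of the left side under $P_G$ and $P_{G'}$ differ by at most $Ck\nu\mathcal E$. With (A.4), this gives

$$P_G(y_1\le Y<y_2,\ \theta\le c)\le P_{G'}(y_1\le Y<y_2,\ \theta\le c+\delta)+d\,\mu_{G'}(x)+Ck\nu\mathcal E.$$

Add the three ranges and use $\mu_{G'}(x)\le k+Ck\mathcal E$. This proves (A.3). Finally let $d\downarrow D(\tau')$. ∎

### A.2 Section 3

**Proof of Proposition 2(a).** Here $x\to\infty$ and $\delta/x\to0$. Put $u_0=1-\rho\in(0,1/2)$, so that $|\sin2\pi\rho|=\sin2\pi u_0$.

By continuity of $D$, there is $\tau'>\tau/\sin2\pi u_0$ with $D(\tau')>d$. Choose densities $f_0,f_1$ as in (1) and $\gamma\in(0,q/3)$ such that

$$a_1:=\gamma+(1-2\gamma)\int_{\tau'}^\infty f_1\quad\text{and}\quad a_0:=\gamma+(1-2\gamma)\int_0^\infty f_0$$

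satisfy $a_1>a_0+d$. Let $\varepsilon\in(0,u_0)$ be small, as specified below. Constants in this proof may depend on these choices but not on $m$.

*Step 1: the priors.* Let

$$\nu=\frac{1+\varepsilon}\pi\log r,\qquad u(t)=\frac\varepsilon2+\frac{1-\varepsilon}\pi\arctan e^t .$$

The map $u(\cdot)$ increases from $\varepsilon/2$ to $1/2$. For large $m$, define $t_m$ and $v_m$ by

$$u(t_m)=1-\frac{c+\delta}x,\qquad u(t_m+v_m/\nu)=1-\frac cx.$$

Then $t_m$ converges to a finite limit, and

$$u'(t_m)\to\frac{1-\varepsilon}{2\pi}\sin\Big(2\pi\,\frac{u_0-\varepsilon/2}{1-\varepsilon}\Big).$$

The mean value theorem gives $v_m=(1+o(1))\,\nu\delta/(xu'(t_m))$. We can therefore fix $\varepsilon$ so small that $v_m\le\tau'$ for all large $m$.

For $j=0,1$, let $\sigma_j$ be the sum of an atom of mass $\gamma\varepsilon$ at $\varepsilon$, an atom of mass $\gamma$ at $1$, and the image under $v\mapsto u(t_m+v/\nu)$ of the measure

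$$(1-2\gamma)\,u_0\sqrt{\frac{\cosh t_m}{\cosh(t_m+v/\nu)}}\;f_j(v)\,dv.$$

The square root is bounded and tends pointwise to one. So both $\sigma_j$ converge weakly to a measure $\sigma$ with masses $\gamma\varepsilon$, $(1-2\gamma)u_0$ and $\gamma$ at $\varepsilon$, $u_0$ and $1$. Note that $\int u^{-1}\sigma(du)=1$.

Let $G_j$ be the image of $rx\,\sigma_j(du)/\phi(ux)$ under $\theta=(1-u)x$. Since $\phi(x)/x\ge\bar\Phi(x)=qr/m$, the atom of $G_j$ at $\theta=0$ has mass at most $\gamma m/q<m/3$. The rest comes from $u\le1/2$ and has mass at most $Cm\,\phi(x)/\phi(x/2)=o(m)$. Thus $G_j(\mathbb R)\le m/2$ for large $m$.

Let $\pi_j$ be $G_j/m$, with the remaining probability placed at $\theta=-m$. Call the tasks with $\theta_i=-m$ *fillers*. In the coordinate $s$ given by $X=x-s/x$, the other observations have intensity

$$n_j(s)=r\,e^{-s^2/(2x^2)}\int e^{su}\sigma_j(du).\tag{A.5}$$

*Step 2: indistinguishability.* The two atoms of $\sigma_0$ give a lower bound on $n_0$, and so

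$$\Delta:=\int\frac{(n_1-n_0)^2}{n_0}\,ds\le\frac r{\gamma\varepsilon}\int\frac{\{\int e^{su}(\sigma_1-\sigma_0)(du)\}^2}{e^{\varepsilon s}+e^s}\,ds.$$

The formula $\int e^{as}/(1+e^s)\,ds=\pi/\sin\pi a$, valid for $0<a<1$, gives

$$\int\frac{e^{s\{u(t)+u(t')\}}}{e^{\varepsilon s}+e^s}\,ds
=\frac{\pi}{(1-\varepsilon)\sin(\arctan e^t+\arctan e^{t'})}
=\frac{\pi}{1-\varepsilon}\,\frac{\sqrt{\cosh t\cosh t'}}{\cosh((t-t')/2)}.$$

The square roots cancel those in the definition of $\sigma_j$. Put $h=f_1-f_0$ and use $\operatorname{sech}(t/2)=\int e^{i\xi t}\operatorname{sech}(\pi\xi)\,d\xi$. All the integrals converge absolutely, so

$$\Delta\le Cr\iint\frac{h(v)h(v')}{\cosh((v-v')/(2\nu))}\,dv\,dv'
=Cr\int\frac{|\hat h(\xi/\nu)|^2}{\cosh\pi\xi}\,d\xi\le C're^{-\pi\nu}=C'r^{-\varepsilon}.$$

The last inequality holds because $\hat h=0$ on $[-1,1]$ and $|\hat h|\le2$.

Consider the experiment in which each filler observation is replaced by a special symbol. The actual data can be simulated from it without knowing $j$. The symbol has probability at least $1/2$. By Cauchy–Schwarz, $\{\int(n_1-n_0)\}^2\le\Delta m/2$. Hence one observation has $\chi^2$-divergence at most $2\Delta/m$, and the whole sample has divergence at most $e^{2\Delta}-1\to0$. This proves property 1.

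*Step 3: the BH list.* With probability tending to one, no filler exceeds $\bar\Phi^{-1}(q)$. Removing the fillers from $N$ then leaves BH unchanged, and we do so. Let $\mu(y)=\mathbb EN(y)$ and $y_s=x-s/x$.

For fixed $s$, uniformly in $u\in[\varepsilon/2,1]$,

$$\int_{-\infty}^se^{tu-t^2/(2x^2)}\,dt\to e^{su}/u.\tag{A.6}$$

With (A.5), this gives $\mu(y_s)/r\to\int e^{su}u^{-1}\sigma(du)$. Also $m\bar\Phi(y_s)/(qr)\to e^s$. Consequently

$$\frac{q\mu(y_s)}{m\bar\Phi(y_s)}\to\int e^{-s(1-u)}\,\frac{\sigma(du)}u .$$

The limit exceeds one for $s<0$ and is below one for $s>0$. The ratio $\mu(y)/\bar\Phi(y)$ is nondecreasing in $y$, because all remaining means are nonnegative.

Fix $s>0$. The observations are i.i.d. under the prior, so $N(y)/\mu(y)$ is a martingale in increasing $y$, with variance at most $1/\mu(y)$. Doob's inequality gives

$$\sup_{y\le y_{-s}}|N(y)/\mu(y)-1|\to0\quad\text{in probability}.$$

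So, with probability tending to one, the inequality $m\bar\Phi(y)\le qN(y)$ holds at $y_{-s}$ and fails for all $y\le y_s$. On that event $N(y_{-s})\le R\le N(y_s)$. Since $s>0$ is arbitrary, $R/r\to1$ in probability. This is property 2.

*Step 4: the FDP.* We also have $N(x)/r\to1$. The BH list and the list at threshold $x$ are nested, so they differ by $o_P(r)$ tasks. By Chebyshev's inequality, for $c'\in\{c,c+\delta\}$,

$$\mathrm{FDP}(c')=V_{G_j}(x,c')/r+o_P(1)\quad\text{under }\pi_j .$$

We evaluate the right side using (A.5) and (A.6) with $s=0$. The atom at $u=1$ contributes $\gamma+o(1)$. The atom at $u=\varepsilon$ has $\theta>c+\delta$ for large $m$ and contributes nothing. On the continuous part, $\theta\le c+\delta$ means $v\ge0$, and $\theta\le c$ means $v\ge v_m$. Dominated convergence and $v_m\le\tau'$ give

$$V_{G_0}(x,c+\delta)/r\to a_0,\qquad\liminf V_{G_1}(x,c)/r\ge a_1.$$

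This is property 3. ∎

**Proof of Proposition 2(b).** Choose $\tau'>\tau$ and densities as in (1) such that $a_1=\int_{\tau'}^\infty f_1$ and $a_0=\int_0^\infty f_0$ satisfy $a_1>a_0+d$. Put $\nu=4\sqrt{\log r}$.

Under $\pi_j$, with probability $r/m$ let $\theta=M-v/\nu$, where $v\sim f_j$. Otherwise let $\theta=-M$. Take $M=M_m$ so large that, under both priors, BH rejects exactly the tasks of the first kind with probability tending to one. Put $c=M-\delta$. Since $\nu\delta\le\tau'$ eventually, properties 2 and 3 follow from the law of large numbers.

Let $h$ be the difference of the two densities of $M-v/\nu$. Its Fourier transform vanishes on $[-\nu,\nu]$, and the total variation distance in property 1 is at most $r\|h*\phi\|_1$.

Let $\chi$ be the trapezoid that equals one on $[-1/2,1/2]$ and zero outside $[-1,1]$. Define $\zeta$ by $\hat\zeta(\xi)=e^{-\xi^2/2}\{1-\chi(\xi/\nu)\}$. Then $h*\phi=h*\zeta$. By Cauchy–Schwarz and Plancherel's identity,

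$$\|\zeta\|_1\le C\big(\|\hat\zeta\|_2+\|\hat\zeta'\|_2\big)\le C'e^{-\nu^2/9}=C'r^{-16/9}.$$

Hence $r\|h*\phi\|_1\le2r\|\zeta\|_1\to0$. ∎

**Proof of Theorem 3.** (a) Apply Proposition 1 with $K=2$, $\eta=1$ and $\nu=c_1\log k$. Since $\log k\le L^2/2$, a small enough $c_1$ ensures that $\nu\le L^2/C$ and $\pi\nu/2+C\nu^2/L^2\le\frac14\log k$. The error terms are then bounded by a constant times a negative power of $k$. Also $\lambda\ge\psi'(1/4)>0$. If $\nu<1$, then $k$ is bounded, so the width of the band is bounded by a constant, and we enlarge $C_0$.

(b) Along those $m$ with $r\le\sqrt m$, we have $x=\bar\Phi^{-1}(qr/m)\ge(1+o(1))L/\sqrt2$. Hence $\limsup2\delta\log r/x\le4\tau$, and Proposition 2(a) applies with $c=3x/4$. Along the other $m$, we have $\sqrt{\log r}\ge L/2$. Hence $4\delta\sqrt{\log r}\le8\delta\log r/L$, and Proposition 2(b) applies with $4\tau$ in place of $\tau$. ∎

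**Proof of Theorem 4.** Since $\log r=o(\log m)$, we have $\bar\Phi^{-1}(qr/m)/L\to1$. The lower bound therefore follows from Proposition 2(a).

For the upper bounds, fix $K>1$ and $\varepsilon,\eta\in(0,1)$. Apply Proposition 1 at $x=\hat x$ with

$$\nu=\frac{1-\varepsilon}\pi\log r.\tag{A.7}$$

Then $\nu\to\infty$, $\nu/L^2\to0$ and $\delta/L\to0$. Uniformly over $R\ge r/2$,

$$\nu\mathcal E\le r^{-\varepsilon/2+o(1)}+\nu e^{-\nu}\to0.\tag{A.8}$$

For $r/2\le R\le2r$ we have $(\hat x-c)/L\to1-\rho$ uniformly. So $\lambda$ converges to the minimum $\lambda_0$ of $\psi'$ on $[1-\rho,\ (1-\rho)_++\eta]$. The width is thus at most

$$D\big((1-\varepsilon)\,\tau\lambda_0/(2\pi)\big)+o(1).$$

Now let $\varepsilon,\eta\to0$. By Lemma 2, $\lambda_0\to\psi'((1-\rho)_+)$. Then let $K\to\infty$. This limit tends to $2\pi/|\sin2\pi\rho|$ if $1/2<\rho<1$, and to infinity otherwise. Continuity of $D$ and $D(\infty)=0$ complete the proof. ∎

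### A.3 Sections 1 and 4

**Proof of Theorem 1.** Coverage is Theorem 2. If $\Omega=\infty$, the width bound follows from Theorem 3(a).

If $\Omega<\infty$, then $\log r=O(L)=o(\log m)$. Part (b) is then Theorem 4(a) with $\rho=3/4$ and $\tau=\delta\Omega$. For part (a), apply Proposition 1 with $\eta=1$ and $\nu$ as in (A.7). We have $\lambda\ge\psi'(1/4)$ for all $x$ and $c$. By (A.8), uniformly over $c$ and $R\ge r/2$, the width is at most

$$D\big((1-\varepsilon)\,\delta\Omega\,\psi'(1/4)/(2\pi)\big)+o(1).$$

Let $\varepsilon\to0$ and $K\to\infty$, so that $\psi'(1/4)\to2\pi$. ∎

**Proof of Corollary 2.** Theorem 3(b) with $\tau=0$ gives a hard pair with gap $1-\varepsilon$. Thus $a_0<\varepsilon$ and $a_1>1-\varepsilon$. Let $\mathrm{FDP}_r$ be the FDP curve of the $r$ largest statistics. Since $R/r\to1$ and threshold lists are nested, property 3 holds for $\mathrm{FDP}_r$ as well.

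Under $\pi_1$, the posterior probability that $\theta_i\le c$ is a nonincreasing function of $X_i$, and this function is the same for every $i$. So any list $S$ with $|S|\ge r$ has posterior expected FDP at least that of the top $r$. Averaging the FDR guarantee over $\pi_1$ gives

$$q_0\ge\mathbb E_{\pi_1}\big[1\{|S|\ge r\}\,\mathrm{FDP}_r(c)\big]\ge(1-\varepsilon)\,\mathbb P_{\pi_1}(|S|\ge r)-o(1).$$

By property 1, $\mathbb P_{\pi_0}(|S|\ge r)\le q_0/(1-\varepsilon)+o(1)$.

We also have $\mathbb P_{\pi_0}(\mathrm{FDP}_r(c+\delta)>\varepsilon)\to0$. By Markov's inequality, there are sets of mean vectors, of prior probability tending to one, on which $\mathbb P_\theta(\mathrm{FDP}_r(c+\delta)>\varepsilon)\to0$ uniformly. Some $\theta$ in each of these sets has $\mathbb P_\theta(|S|\ge r)\le q_0/(1-\varepsilon)+o(1)$. ∎
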